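# Beyond the Hardest Stage: Minimax Offline Reinforcement Learning for Cyclic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline policy learning in the cyclic Markov decision processes (MDPs) of Lee, Sarteau and Kosorok (2026). Their suboptimality bound is set by the regression rate of the hardest stage. We show that, under Bellman completeness and coverage, the regression rate is needed only for the advantage functions of the controlled stages. The rest of the function class enters through a chaining sum, which can be polynomially smaller. The bound holds for general function classes and uses no model of the density ratio or the behavior policy.

For Besov classes, let $\beta_Q$ be the smallest ratio of smoothness to dimension among all stages, and let $\beta_A\ge\beta_Q$ be the same ratio for the action contrasts of the controlled stages. We improve the rate exponent from $\beta_Q/(2\beta_Q+1)$ to $\theta=\min\{\beta_A/(2\beta_A+1),\beta_Q\}$, and to $\theta(1+\alpha)/(1+\alpha\theta)$ under a margin condition of order $\alpha$. Both exponents are minimax optimal, and fitted Q-iteration can be polynomially slower. The method is not computationally efficient.

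## 1. Introduction and Related Work

Decision problems such as daily glucose management repeat a fixed cycle of stages, and often only some stages are open to intervention. Lee, Sarteau and Kosorok (2026), henceforth LSK, model these problems as cyclic MDPs and analyze a stage-wise fitted Q-iteration, CycleFQI. Up to logarithms and an optimization error, their main theorem reads

$$
\|\mathbf v^*-\mathbf v^{\hat\pi}\|_\infty\lesssim \sqrt C\,\bar H^2\max_k\Big(Y\sqrt{\frac{\log\mathcal N_k(1/n_k)}{n_k}}+\epsilon_{\mathrm{approx},k}\Big).\tag{1}
$$

Here $C$ measures coverage, $\bar H$ is the effective horizon, $Y$ bounds the values, and $\mathcal N_k$ is the covering number at stage $k$.

The maximum in (1) runs over all stages, including those where nothing is decided. Each stage is also charged for its whole Q-function, although a decision depends only on differences between actions. We determine how much of this cost is necessary.

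*Offline Reinforcement Learning.* For discounted MDPs, Munos and Szepesvári (2008) and Chen and Jiang (2019) analyze fitted Q-iteration with quadratic error propagation. Xie and Jiang (2020) reduce $\bar H^2$ to $\bar H$ by Bellman residual minimization, and non-stationary policies give the same saving (Scherrer and Lesner, 2012). Xi and Xie (2026) prove that $\bar H$ is optimal and that $\bar H^2$ is tight for last-iterate fitted Q-iteration. The horizon factor is thus understood. These upper bounds all retain the regression error of the full class, and that is the term we improve.

*Advantage Learning.* Shi et al. (2024) and Cao and Zhou (2024) obtain faster rates when action contrasts are simpler than Q-functions. Their methods need sufficiently accurate estimates of a density ratio or a behavior policy, which the hypotheses of LSK do not supply. Gao and Han (2020) study smooth contrasts in the one-step problem.

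*Techniques We Build On.* Our method combines balancing weights (Kallus, 2020; Hirshberg and Wager, 2021), minimum-distance selection (Yatracos, 1985) and chaining (Dudley, 1967). Xie and Jiang (2021) use pairwise tests to select value functions, and Gaillard and Gerchinovitz (2015) use chaining inside an algorithm. We also use the telescoping bound of Xie and Jiang (2020) and the invariance behind reward shaping (Ng et al., 1999). The lower bounds adapt Audibert and Tsybakov (2007) and the moment-matching approach to missing data of Zeng et al. (2024).

We contribute the following.

- *A sharper suboptimality bound.* Theorem 1 replaces the regression rate of the class by that of its advantage functions plus a chaining sum. To our knowledge this is new even for ordinary discounted MDPs. The main new step is a compression property of the nonlinear Bellman operator (Lemma 7).
- *The minimax exponent.* Theorems 3 and 4 identify it for Besov classes, for every nonempty update set and every margin exponent.
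- *A separation.* Proposition 5 shows that a better analysis of CycleFQI cannot give these rates.

## 2. Problem Setup: Cyclic MDP

### 2.1 Structure of the Cyclic MDP

Stage $k\in\{1,\dots,K\}$ has a state space $\mathcal S_k$, a finite action set $\mathcal A_k$, rewards in $[0,R_{\max,k}]$ and an initial distribution $\eta_k$. From any state and under any actions, the stage ends within $H_k$ steps. The discount $\gamma_k$ is then applied, and a map $\phi_k$ carries the state to the next stage of the cycle.

Let $\mathcal X$ be the disjoint union of the sets $\mathcal S_k\times\mathcal A_k$. For $x=(s,a)$, write $r(x)$ for the mean reward and $s^+$ for the next state, after $\phi_k$ where it applies. Put $\gamma(x)=\gamma_k$ if $x$ ends stage $k$, and $\gamma(x)=1$ otherwise.

| Symbol | Meaning |
|---|---|
| $\gamma_{\rm cycle}=\prod_k\gamma_k<1$ | discount over one cycle |
| $H=\sum_kH_k$ | maximal cycle length |
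| $\bar H=H/(1-\gamma_{\rm cycle})$ | effective horizon |
| $Y=\sum_kH_kR_{\max,k}/(1-\gamma_{\rm cycle})$ | bound on values |
| $\lVert\cdot\rVert$ | supremum norm |

### 2.2 Constrained Optimality and the Bellman Operator

Policies are free on the stages in an update set $\mathcal U$ and follow a known policy $\pi^\circ$ elsewhere. For a bounded function $f$ on $\mathcal X$, define its value and advantage functions as follows.

- On stages in $\mathcal U$, let $V_f(s)=\max_af(s,a)$ and $A_f=f-V_f$.
- On the other stages, let $V_f(s)=\mathbb E_{a\sim\pi^\circ(s)}f(s,a)$ and $A_f=0$.

The policy $\pi_f$ is greedy for $f$ on $\mathcal U$, with ties broken in a fixed order. The Bellman operator is

$$Tf(x)=r(x)+\gamma(x)\,\mathbb E[V_f(s^+)\mid x].$$

By the contraction proposition of LSK (their Section 2.3), it has a unique fixed point $Q^*$, and

$$\|T^jf-T^jg\|\le\gamma_{\rm cycle}^{\lfloor j/H\rfloor}\|f-g\|.\tag{2}$$

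Policies greedy for $Q^*$ are optimal. Let $v_k^\pi$ be the value of $\pi$ started from $\eta_k$, and let $\mathrm{Gap}(\pi)=\max_k(v_k^*-v_k^\pi)$.

### 2.3 Occupancy Differences

Along any trajectory, $\Gamma_t=\prod_{l<t}\gamma(x_l)\le\gamma_{\rm cycle}^{\lfloor t/H\rfloor}$. The occupancy measure

$$d_k^\pi(h)=\mathbb E^\pi_{\eta_k}\sum_{t\ge0}\Gamma_th(x_t)$$

therefore has mass at most $\bar H$.

For a stationary $\pi$ that is deterministic on $\mathcal U$, let $\pi^\sharp$ keep the action of $\pi$ wherever it is optimal and follow $\pi_{Q^*}$ elsewhere. Then $\pi^\sharp$ is optimal. We write $\mu_k^\pi=d_k^{\pi^\sharp}-d_k^\pi$.

## 3. Proposed Method: Chained Occupancy Tests (CycleChain)

*Data.* For each $k$ we observe $n_k$ i.i.d. transitions $(x,r,s^+)$ with $x\sim\nu_k$, independently across stages. The distributions $\nu_k$ are unknown. Put $n=\min_kn_k$.

*Function Class.* The class $\mathcal F=\prod_k\mathcal F_k$ is totally bounded and consists of $[0,Y]$-valued functions. Let $D(\rho)$ be the logarithm of the least number of cells of diameter at most $\rho$ that partition $\mathcal F$. Let $D_A(\tau)$ be the same quantity for $\{A_f:f\in\mathcal F\}$. Then

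$$D(2\rho)\le\sum_k\log\mathcal N_k(\rho),\qquad D_A(2\rho)\le D(\rho).$$

Stages outside $\mathcal U$ do not contribute to $D_A$. We describe the method for finite $\mathcal F$; Section 4.1 explains why this loses nothing.

### 3.1 Idea

Every occupancy difference $\mu$ satisfies $\mu(Tf-Tg)=\mu(V_f-V_g)$. A functional that obeys these constraints can distinguish members of $\mathcal F$ only through the advantage functions of their Bellman iterates. Few tests are therefore needed to compare candidates.

The constraints involve the unknown operator $T$, so we learn them from fine scales to coarse ones. When $f$ and $g$ are close, the noise in $(V_f-V_g)(s^+)$ is small and a large entropy is affordable. The constraints learned at one scale then reduce the number of tests needed at the next.

### 3.2 Algorithm

The inputs are a confidence level $\delta\in(0,1)$, a number of levels $1\le m\le n$, a tuning parameter $N>0$, and scales

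$$Y=\rho_0\ge\rho_1\ge\dots\ge\rho_m>0,\qquad \tau_0\ge\dots\ge\tau_{m-1}>0.$$

Set $J=1$ if $m=1$, and $J=H\lceil\log(eY/\rho_m)/(1-\gamma_{\rm cycle})\rceil$ otherwise. Put $\sigma=\sqrt{2m/N}$ and $\varepsilon_m=2\rho_m$. For $i=m-1,\dots,0$, define

$$
\begin{aligned}
L_i&=D(\rho_{i+1})+JD_A(\tau_i)+\log(8mK/\delta), &\qquad \lambda_i&=8\rho_m+140\,\sigma\sum_{l=i}^{m-1}\rho_l\sqrt{L_l},\\
\xi_i&=J(6\varepsilon_{i+1}+\tau_i), & \varepsilon_i&=4\lambda_i+8\xi_i .
\end{aligned}
$$

The method uses the following objects.

- For $l\ge1$, $\Pi_lf$ is a fixed representative of the cell of $f$ in a partition attaining $D(\rho_l)$.
- The candidate set $\mathcal G\subset\mathcal F$ has at most $e^{D(\rho_1)+D_A(\tau_0)}$ members, and each $f\in\mathcal F$ has some $g\in\mathcal G$ with $\|f-g\|\le\rho_1$ and $\|A_f-A_g\|\le\tau_0$. It is obtained by intersecting the two partitions.
- $\mathcal H_i=\{f-g:f,g\in\mathcal F,\ \|f-g\|\le5\rho_i\}$.
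- $\mathcal W_m$ is the set of linear functionals $\mu$ on $\mathrm{span}\{f,V_f,A_f:f\in\mathcal F\}$ such that $|\mu(h)|\le\|h\|$ for all $h$, and $\mu(f)=\mu(V_f)+\mu(A_f)$ for all $f\in\mathcal F$.

For a set $\mathcal W$ of functionals, write $\|h\|_{\mathcal W}=\sup_{\mu\in\mathcal W}|\mu(h)|$.

Level $i\ge1$ has one regression problem for each pair $f,g\in\Pi_{i+1}\mathcal F$ with $\|f-g\|\le4\rho_i$. Its response is $y=\gamma(x)(V_f-V_g)(s^+)$. Level $0$ has one problem for each $g\in\mathcal G$, with response $y=r+\gamma(x)V_g(s^+)-g(x)$.

**Algorithm 1 (CycleChain).** Form disjoint folds $0,\dots,m-1$, each with $\lfloor n_k/m\rfloor$ transitions from every stage $k$. For $i=m-1,\dots,0$, do the following, where $j$ indexes fold $i$.

1. *Match.* Let $\mathcal W_i'$ consist of those $\mu\in\mathcal W_{i+1}$ that admit weights $u^\mu$ with
$$\|u^\mu\|_2\le2\sigma,\qquad\|u^\mu\|_1\le3,\qquad\max_{h\in\mathcal H_i}\Big|\mu(h)-\sum_ju_j^\mu h(x_j)\Big|\le\lambda_i.\tag{3}$$
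2. *Choose tests.* Take a smallest nonempty $\mathcal Z_i\subset\mathcal W_i'$ such that $\|h-h'\|_{\mathcal W_i'}\le\|h-h'\|_{\mathcal Z_i}+8\xi_i$ for all $h,h'\in\mathcal H_i$.
3. *Fit.* For each problem of level $i$, compute
$$\hat h\in\arg\min_{h\in\mathcal H_i}\max_{\mu\in\mathcal Z_i}\Big|\mu(h)-\sum_ju_j^\mu y_j\Big|.$$
Denote the result by $\hat h_{f,g}$ or $\hat h_g$.
4. *Prune.* If $i\ge1$, let $\mathcal W_i$ consist of those $\mu\in\mathcal W_i'$ with $|\mu(\hat h_{f,g}-V_f+V_g)|\le\varepsilon_i+2\rho_m$ for every problem $(f,g)$.

Output $\hat\pi=\pi_{\hat g}$, where $\hat g$ minimizes $\|\hat h_g\|_{\mathcal W_0'}$ over $\mathcal G$.

The sets $\mathcal W_i$ and $\mathcal W_i'$ are compact and contain $0$, so every step is well defined. Steps 1 and 2 use fixed measurable rules that ignore the rewards and next states of fold $i$.

## 4. Finite-Sample Analysis for CycleChain

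### 4.1 High-Probability Bound on Suboptimality Gap

**Assumption 1 (Coverage).** For every policy, starting distribution $\eta_{k'}$ and time $t$, the law of $x_t$ given that it lies in stage $k$ has density at most $C$ with respect to $\nu_k$.

**Assumption 2 (Approximate Completeness).** Some $f^\circ\in\mathcal F$ satisfies $\|f^\circ-Q^*\|\le\zeta$. For each $f\in\mathcal F$ there is $\tilde Tf\in\mathcal F$ with $\|\tilde Tf-Tf\|\le\zeta$.

**Remark (Relation to the Hypotheses of LSK).** Assumption 1 is theirs. Their theorem defines $\epsilon_{{\rm approx},k}$ through $Q^*$ alone, but the lemma on iterative regression in their proof requires the class to approximate the Bellman images as well. Some such requirement is necessary. Foster et al. (2022) give discounted MDPs with constant $C$ and a realizable class of two functions, for which the sample complexity grows with the number of states.

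We measure the error uniformly, as LSK do when they bound it in their examples. This is stronger than their $L_2(\nu_k)$ definition. The case $\zeta=0$ is the usual assumption of realizability and Bellman completeness.

We require the scales to satisfy

$$\zeta<\rho_m,\qquad\text{and}\qquad 2\bar H\zeta<\rho_{m-1}\ \text{ if } m\ge2.\tag{4}$$

An infinite class is replaced by a sufficiently fine finite net inside it. This does not increase $D$ or $D_A$, and it preserves (4).

For a signed measure $\mu$ with total variation $\|\mu\|_1$ and density $w$ with respect to $\nu_k$ on each stage $k$, put

$$\kappa(\mu)=\max\Big\{\|\mu\|_1,\ \Big(\sum_k\frac N{n_k}\int w^2\,d\nu_k\Big)^{1/2}\Big\}.$$

Set $\kappa(\mu)=\infty$ if there is no such density.

**Theorem 1 (Suboptimality Bound for CycleChain).** *There is an absolute constant $c$ such that the following holds for every update set. Suppose Assumption 2 and (4) hold, and let*

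$$\mathcal E=\sum_{i=0}^{m-1}(48J)^i\Big(\rho_i\sqrt{\frac{mL_i}{N}}+J\tau_i\Big)+(48J)^m\rho_m .$$

*With probability at least $1-\delta$, we have $v_k^*-v_k^{\hat\pi}\le c\,\kappa(\mu_k^{\hat\pi})\,\mathcal E$ for all $k$. Under Assumption 1, on the same event,*

$$\mathrm{Gap}(\hat\pi)\le2c\,\bar H\max\{1,\sqrt{CN/n}\}\;\mathcal E .$$

With $m=1$, $N=n$, $\rho_1=\rho>\zeta$ and $\tau_0=2\rho$, the bound is

$$\mathrm{Gap}(\hat\pi)\lesssim\sqrt C\,\bar H\Big(Y\sqrt{\frac{D(\rho)+\log(8K/\delta)}n}+\rho\Big).$$

For equal sample sizes, this improves the estimation term of (1) by a factor of order at least $\bar H/\sqrt K$. It is the cyclic counterpart of the bound of Xie and Jiang (2020).

The new content is the case $m\ge2$. The full noise level $Y$ then multiplies only the advantage entropy and the coarse entropy $D(\rho_1)$. Each finer entropy $D(\rho_{i+1})$ is paired with the smaller noise level $\rho_i$.

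The factor $\kappa(\mu_k^{\hat\pi})$ is small when $\hat\pi$ rarely errs. This yields faster rates under a margin condition.

**Assumption 3 (Margin).** For some $\alpha\ge0$ and all $z>0$, $\ \sum_{k\in\mathcal U}\nu_k(-z\le A_{Q^*}<0)\le C_0z^\alpha$.

For $\alpha=0$ and $C_0=K$ this always holds. If the $\nu_k$ have bounded densities, it follows from the margin condition that LSK use for inference.

**Corollary 2 (Bound under a Margin).** *Under Assumptions 1–3 and (4), with probability at least $1-\delta$,*

$$\mathrm{Gap}(\hat\pi)\le2cC\bar H\,\mathcal E\,\big\{2C_0\bar H(4c\bar H\mathcal E)^\alpha+N/n\big\}.$$

### 4.2 Finite-Sample Rates in Besov Spaces

From now on $\mathcal U\neq\emptyset$ and $\mathcal S_k=[0,1]^{d_k}$.

**Assumption 4 (Besov Regularity).** For $f\in\mathcal F_k$, each $f(\cdot,a)$ has norm at most $BY$ in $B^{s_k}_{p_k,q_k}$, where $s_k>d_k/p_k$. For $k\in\mathcal U$, each contrast $f(\cdot,a)-f(\cdot,a')$ has norm at most $2BY$ in $B^{s_k^A}_{p_k,q_k}$, where $s_k^A\ge s_k$.

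The second condition is automatic when $s_k^A=s_k$. Define

$$\beta_Q=\min_k\frac{s_k}{d_k},\qquad\beta_A=\min_{k\in\mathcal U}\frac{s^A_k}{d_k},\qquad\theta=\min\Big\{\frac{\beta_A}{2\beta_A+1},\ \beta_Q\Big\},\qquad\theta_\alpha=\frac{\theta(1+\alpha)}{1+\alpha\theta}.$$

**Theorem 3 (Rates under Besov Regularity).** *Suppose Assumptions 1, 2 and 4 hold with $\zeta=0$. For suitable inputs, Algorithm 1 satisfies the following.*

*(a) If $\theta<\beta_Q$, then for all large $n$,*
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le c'\,\bar H^2\,Y\,(C/n)^\theta\log n .$$
*Here $c'$ depends only on $K$, $B$, the dimensions, the Besov indices and the numbers of actions.*

*(b) Under Assumption 3, $\ \mathbb E\,\mathrm{Gap}(\hat\pi)\le n^{-\theta_\alpha+o(1)}$. In particular, the rate $n^{-\theta+o(1)}$ holds with no margin condition.*

For splines and wavelets, LSK obtain the exponent $b=\beta_Q/(2\beta_Q+1)$. We always have $\theta\ge b$, with strict inequality exactly when $\beta_A>\beta_Q$.

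Strict improvement needs no extra smoothness if the roughest stages are uncontrolled. For example, a controlled stage with $s_k/d_k=2$ and an uncontrolled stage with $s_k/d_k=1/2$ give $n^{-2/5}$ in place of $n^{-1/4}$.

Under a margin condition, LSK convert $b$ into $b(1+\alpha)/(1+\alpha/2)$. Since $\theta<1/2$, our exponent $\theta_\alpha$ is strictly larger for every $\alpha>0$, even when $\beta_A=\beta_Q$.

### 4.3 Lower Bound Analysis

**Theorem 4 (Minimax Lower Bound).** *Fix $K$, $\mathcal U$, the dimensions, the Besov indices and $\alpha\ge0$. Take $H_k=1$, $\gamma_k=1/2$, $R_{\max,k}=1$, two actions and $n$ transitions per stage. There is a class $\mathcal F$ satisfying Assumption 4 for which*

$$\inf_{\hat\pi}\ \sup\ \mathbb E\,\mathrm{Gap}(\hat\pi)\ge n^{-\theta_\alpha-o(1)}.$$

*The supremum is over MDPs and sampling distributions satisfying Assumptions 1–3 with $C=16$, $\zeta=0$ and $C_0=1$.*

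**Proposition 5 (CycleFQI Is Slower).** *Let $\beta=s/d>0$. There is a family of two-stage problems satisfying Assumptions 1, 2 and 4 with $C=2$, $\zeta=0$, $\beta_Q=\beta$ and $\beta_A$ arbitrarily large, on which CycleFQI with at least two iterations has worst-case expected gap $\Omega(n^{-\beta/(2\beta+1)})$.*

On this family, Theorem 3 gives $n^{-\min\{\beta,1/2\}+o(1)}$. At $\beta=1/2$ the exponent doubles.

## 5. Discussion and Conclusion

Under completeness and coverage, only the action contrasts of the controlled stages must be learned at the regression rate. The remaining part of the Q-function limits the rate only through $n^{-\beta_Q}$. The proof of Theorem 4 shows that this term persists even with noiseless rewards, because the sampling distribution is unknown.

The results have several limits:

- CycleChain relies on exhaustive search, and its tuning uses the smoothness and margin exponents and a bound on $\zeta$.
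- With $m\ge2$ levels, the approximation error and the lower-order terms carry factors up to $(48J)^m$. For long horizons, the gain may appear only at large sample sizes.
- The bounds under Assumption 1 use $\min_kn_k$, so our comparison with (1) concerns stages with comparable sample sizes.
- We do not claim that the horizon factor in Theorem 3(a) is optimal.

## Appendix A. Technical Lemmas

Lemmas 7–9 assume the hypotheses of Theorem 1. Put $b(f)=\tilde Tf-V_f$. For $1\le i\le m$, let $(I_i)$ be the property

$$\|b(f)-b(g)\|_{\mathcal W_i}\le3\varepsilon_i\quad\text{for all }f,g\in\mathcal F\text{ with }\|f-g\|\le2\rho_i .$$

We repeatedly use $\|V_f-V_g\|\le\|f-g\|$, $\ \varepsilon_i\ge2\rho_m>2\zeta$, and $\varepsilon_i\ge48\varepsilon_{i+1}+8\tau_i$.

**Lemma 6 (Flow Identities).** *Let $\mu=\mu_k^\pi$ and let $f$ be bounded. Then $\mu(f)=\mu(V_f)+\mu(A_f)$ and $\mu(Tf-V_f)=v_k^*-v_k^\pi$. If $\pi=\pi_f$, then $v_k^*-v_k^\pi\le\mu(Tf-f)$.*

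**Lemma 7 (Compression).** *Let $0\le i<m$. If $(I_{i+1})$ holds, then $\mathcal F$ has a partition into at most $e^{L_i}$ cells of $\|\cdot\|_{\mathcal W_{i+1}}$-diameter at most $\xi_i$.*

**Lemma 8 (Existence of Weights).** *Suppose $\sigma\sqrt{L_0}\le1$. Fix a level $i$ and a signed measure $\mu$ with $\kappa(\mu)\le1$. With probability at least $1-3e^{-L_0}$, there are weights satisfying (3).*

**Lemma 9 (Accuracy of One Level).** *Let $h^*=\tilde Tf-\tilde Tg$ for a problem $(f,g)$ of level $i\ge1$, and let $h^*=\tilde Tg-g$ for a problem $g$ of level $0$. Condition on the folds above $i$, and suppose $(I_{i+1})$ holds. With probability at least $1-\delta/(4m)$, every problem of level $i$ satisfies $\|\hat h-h^*\|_{\mathcal W_i'}\le\varepsilon_i$.*

## Appendix B. Proofs of Propositions, Corollaries and Lemmas

### B.1 Proof of Proposition 5

*Construction.* Take $\mathcal U=\{1\}$, $H_1=H_2=1$, $\gamma_1=1$ and $\gamma_2=0$. Both state spaces are $[0,1]^d$, and all initial and sampling distributions are uniform. Stage 1 has actions $\pm1$, and $\mathcal F_1$ consists of the $[0,2]$-valued functions of the action alone. Stage 2 has one action, and $\mathcal F_2$ consists of the $[0,1]$-valued functions in a large ball of $B^s_{\infty,\infty}$.

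Choose a smooth $\psi$ supported inside the unit cube and orthogonal to all polynomials of degree at most $s$, with $|\psi|\le1$ and $c_\psi=\int\psi^2>0$. Let $\psi_1,\dots,\psi_G$ be its rescaled copies on a regular grid of $G$ cubes. Local polynomial approximation gives a constant $B'$ such that

$$\Big|\int f\psi_j\Big|\le B'G^{-1-\beta}\qquad\text{for all }f\in\mathcal F_2 .$$

For $\omega\in\{\pm1\}^G$, put $g_\omega=\sum_j\omega_j\psi_j$ and $\rho=G^{-\beta}/4$. Stage 2 pays a Bernoulli reward with mean $1/2+\rho g_\omega$, which lies in $\mathcal F_2$ by (6) below. At stage 1:

- action $+1$ pays $0$ and leads to the density $1+g_\omega$;
- action $-1$ pays $c_\psi\rho/2$ and leads to the uniform law.

The assumptions hold, and action $+1$ is better by $c_\psi\rho/2$.

*Error of CycleFQI.* Since $\gamma_2=0$, the stage-2 fit $\hat f\in\mathcal F_2$ is a function of the stage-2 data alone. Let $X=\int\hat fg_\omega$, so that $|X|\le4B'\rho$.

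Flipping one $\omega_j$ changes the law of the stage-2 data by $O(\sqrt{n\rho^2/G})$ in total variation. For uniform $\omega$, it follows that

$$\mathbb EX=\sum_j\mathbb E\Big[\omega_j\int\hat f\psi_j\Big]\le4B'\rho\cdot O\big(\sqrt{n\rho^2/G}\big).$$

Take $G\asymp n^{1/(2\beta+1)}$ with a large enough constant that $\mathbb EX\le c_\psi\rho/8$. Since $X\ge-4B'\rho$, the event $X\le c_\psi\rho/4$ has probability bounded below.

The stage-1 fits are sample means, so the fitted contrast is $X-c_\psi\rho/2+O_P(n^{-1/2})$. As $\rho\sqrt n\to\infty$, CycleFQI selects $-1$ with probability bounded below. Its expected gap is therefore $\Omega(\rho)$. ∎

### B.2 Proof of Corollary 2

Fix $k$, and write $\mu=\mu_k^{\hat\pi}$, $d=d_k^{\hat\pi}$ and $\Delta=v_k^*-v_k^{\hat\pi}$. Lemma 6 with $f=Q^*$ gives $\Delta=-d(A_{Q^*})$.

Couple $\hat\pi$ and $\hat\pi^\sharp$ until the first time $t$ at which their actions differ. From then on, each trajectory has discounted mass at most $\Gamma_t\bar H$. The density of $d$ is at most $C\bar H$, so for every $z>0$, Assumption 3 and Markov's inequality give

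$$\|\mu\|_1\le2\bar H\,d(A_{Q^*}<0)\le2\bar H\big(C\bar HC_0z^\alpha+\Delta/z\big).$$

The density of $\mu$ is at most $C\bar H$ in absolute value. Hence

$$\kappa(\mu)\le\max\Big\{\|\mu\|_1,\sqrt{C\bar HN\|\mu\|_1/n}\Big\}\le\|\mu\|_1+C\bar HN/n .$$

Insert these bounds into $\Delta\le c\kappa(\mu)\mathcal E$ and take $z=4c\bar H\mathcal E$. The term containing $\Delta$ on the right equals $\Delta/2$, and rearranging proves the claim. ∎

### B.3 Proof of Lemma 6

On stages in $\mathcal U$ we have $f=V_f+A_f$. On the other stages, both policies draw actions from $\pi^\circ$, so $f-V_f$ integrates to zero. This proves the first identity.

For any policy, telescoping gives

$$d_k^\pi(Tf-V_f)=\sum_t\mathbb E\big[\Gamma_tr(x_t)+\Gamma_{t+1}V_f(s_{t+1})-\Gamma_tV_f(s_t)\big]=v_k^\pi-\eta_k(V_f).$$

Subtracting this from the same identity for $\pi^\sharp$ proves the second.

Finally, $A_f\le0$ and $d_k^{\pi_f}(A_f)=0$. For $\pi=\pi_f$ we thus have $\mu(Tf-V_f)=\mu(Tf-f)+\mu(A_f)\le\mu(Tf-f)$. ∎

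### B.4 Proof of Lemma 7

If $i=m-1$, a partition attaining $D(\rho_m)$ suffices. So let $i\le m-2$. Then $J\ge\bar H$ and $2\bar H\zeta\le\rho_{i+1}$.

Write $f_j=\tilde T^jf$. Applying (2) to each term of

$$f_j-T^jf=\sum_{l<j}\big(T^l\tilde Tf_{j-l-1}-T^lTf_{j-l-1}\big)$$

gives $\|f_j-T^jf\|\le\bar H\zeta$. Consequently, if $\|f-g\|\le\rho_{i+1}$, then for all $j$,

$$\|f_j-g_j\|\le\gamma_{\rm cycle}^{\lfloor j/H\rfloor}\rho_{i+1}+2\bar H\zeta\le2\rho_{i+1}.$$

By the choice of $J$, the first inequality also gives $\|f_J-g_J\|\le\rho_m+2\bar H\zeta\le3J\varepsilon_{i+1}$.

Every $\mu\in\mathcal W_m$ satisfies

$$\mu(f_j)=\mu(V_{f_j})+\mu(A_{f_j})=\mu(f_{j+1})+\mu(A_{f_j})-\mu(b(f_j)).$$

Summing over $j<J$, we obtain

$$\mu(f)=\mu(f_J)+\sum_{j<J}\big\{\mu(A_{f_j})-\mu(b(f_j))\big\}.\tag{5}$$

Fix a partition attaining $D_A(\tau_i)$. Put $f$ and $g$ in the same cell if $\Pi_{i+1}f=\Pi_{i+1}g$ and, for every $j<J$, the functions $A_{f_j}$ and $A_{g_j}$ share a cell of that partition. There are at most $e^{D(\rho_{i+1})+JD_A(\tau_i)}$ cells.

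For $f,g$ in one cell, $(I_{i+1})$ applies to each pair $f_j,g_j$. Hence (5) gives

$$\|f-g\|_{\mathcal W_{i+1}}\le3J\varepsilon_{i+1}+J(\tau_i+3\varepsilon_{i+1})=\xi_i .\qquad∎$$

This partition depends on the unknown dynamics. The algorithm needs only its existence.

### B.5 Proof of Lemma 8

*Truncation.* Put $t=L_0$ and $M=\sigma/\sqrt t$. For a sample $j$ of fold $i$ from stage $k$, let

$$w_j=\frac{w(x_j)}{\lfloor n_k/m\rfloor},\qquad u_j=w_j\mathbb 1\{|w_j|\le M\}.$$

Since $\lfloor n_k/m\rfloor\ge n_k/(2m)$, we have $\mathbb E\sum_jw_j^2\le\sigma^2$ and $\mathbb E\sum_j|w_j|\le1$. For $h\in\mathcal H_i$,

$$\Big|\mathbb E\sum_ju_jh(x_j)-\mu(h)\Big|\le5\rho_i\sigma^2/M=5\rho_i\sigma\sqrt t .$$

*Norms.* For independent $Z_j\in[0,1]$, the Chernoff bound gives $\sum_jZ_j\le(e-1)\sum_j\mathbb EZ_j+t$ with probability at least $1-e^{-t}$. Apply it to $u_j^2/M^2$ and to $|u_j|/M$. With probability at least $1-2e^{-t}$,

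$$\|u\|_2^2\le e\sigma^2\le4\sigma^2,\qquad\|u\|_1\le e-1+\sigma\sqrt t\le3 .$$

*Chaining.* Let $Z=\max_{h\in\mathcal H_i}|\sum_j(u_jh(x_j)-\mathbb Eu_jh(x_j))|$. For $h=f-g$, set $h^i=0$ and $h^l=\Pi_lf-\Pi_lg$ for $i<l\le m$.

The increment $h^{l+1}-h^l$ has norm at most $7\rho_l$ and takes at most $e^{4D(\rho_{l+1})}$ values. Also $\|h-h^m\|\le2\rho_m$. Symmetrization and the maximal inequality for finitely many Rademacher sums give

$$\mathbb EZ\le4\rho_m\mathbb E\|u\|_1+14\,\mathbb E\|u\|_2\sum_{l=i}^{m-1}\rho_l\sqrt{8L_l}\le4\rho_m+40\sigma\sum_{l=i}^{m-1}\rho_l\sqrt{L_l}.$$

*Concentration.* We use the following consequence of Klein and Rio (2005, Theorem 1.1). Let $Z$ be the largest absolute value among finitely many sums of centred functions of independent observations. If each summand is bounded by $B_0$ and each sum has variance at most $v$, then $Z\le2\mathbb EZ+\sqrt{2vt}+4B_0t$ with probability at least $1-e^{-t}$.

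Here $B_0=10\rho_iM$ and $v=25\rho_i^2\sigma^2$, so $Z\le2\mathbb EZ+48\rho_i\sigma\sqrt t$. Adding the truncation bias and using $t\le L_i$ bounds the matching error by $\lambda_i$. ∎

### B.6 Proof of Lemma 9

*The test set is small.* Choose a representative in each cell of Lemma 7. For each quadruple of representatives, choose $\mu\in\mathcal W_i'$ attaining $\|\bar f_1-\bar f_2-\bar f_3+\bar f_4\|_{\mathcal W_i'}$.

Any $h-h'$ with $h,h'\in\mathcal H_i$ is within $4\xi_i$ of such a combination in $\|\cdot\|_{\mathcal W_i'}$. The chosen functionals therefore meet the requirement of Step 2. Hence $|\mathcal Z_i|\le e^{4L_i}$.

*The tests are accurate.* There are at most $e^{2L_i}$ problems. Each satisfies $|y|\le4\rho_i$ and $|\mathbb E[y\mid x]-h^*(x)|\le2\zeta$. Moreover $h^*\in\mathcal H_i$. This is clear for $i=0$, and for $i\ge1$ condition (4) gives $\|h^*\|\le4\rho_i+2\zeta\le5\rho_i$.

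Condition also on the points $x_j$ of fold $i$. The tests and weights are then fixed, and the responses are independent. By Hoeffding's inequality, the bound

$$\Big|\sum_ju_j^\mu\big(y_j-\mathbb E[y_j\mid x_j]\big)\Big|\le30\rho_i\sigma\sqrt{L_i}$$

fails with probability at most $2e^{-7L_i}$ for each test and problem. The total failure probability is at most $2e^{-L_i}\le\delta/(4m)$.

When all these bounds hold, (3) gives

$$\Big|\sum_ju_j^\mu y_j-\mu(h^*)\Big|\le30\rho_i\sigma\sqrt{L_i}+6\zeta+\lambda_i\le2\lambda_i\qquad(\mu\in\mathcal Z_i).$$

Step 3 then yields $\|\hat h-h^*\|_{\mathcal Z_i}\le4\lambda_i$. By Step 2, $\|\hat h-h^*\|_{\mathcal W_i'}\le4\lambda_i+8\xi_i=\varepsilon_i$. ∎

## Appendix C. Proofs of the Main Theorems

### C.1 Proof of Theorem 1

If $\sigma\sqrt{L_0}>1$, then $\mathcal E\ge Y/\sqrt2$, and the claim follows from $v_k^*-v_k^{\hat\pi}=\mu_k^{\hat\pi}(r)\le Y\|\mu_k^{\hat\pi}\|_1$. So assume $\sigma\sqrt{L_0}\le1$.

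**Step 1: The true measures.** Let $\mathcal M$ consist of the measures $\mu/\kappa(\mu)$ with $\mu=\mu_k^{\pi_g}$, $g\in\mathcal G$ and $0<\kappa(\mu)<\infty$. The excluded cases need no proof.

The family $\mathcal M$ is deterministic, and $\mathcal M\subset\mathcal W_m$ by Lemma 6. By Lemma 8, all its members admit weights at all levels, except with probability $3mK|\mathcal G|e^{-L_0}\le3\delta/8$.

**Step 2: Induction over levels.** Property $(I_m)$ holds because $\|f-g\|\le2\rho_m$ implies $\|b(f)-b(g)\|\le4\rho_m+2\zeta\le3\varepsilon_m$.

Let $1\le i<m$. Suppose $(I_{i+1})$ and the conclusion of Lemma 9 at level $i$ hold. For $\|f-g\|\le2\rho_i$, the pair $\bar f=\Pi_{i+1}f$, $\bar g=\Pi_{i+1}g$ is a problem of level $i$. Step 4 and the accuracy of the fit give

$$\|b(\bar f)-b(\bar g)\|_{\mathcal W_i}\le2\varepsilon_i+2\rho_m .$$

Applying $(I_{i+1})$ to $(f,\bar f)$ and $(g,\bar g)$, we obtain

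$$\|b(f)-b(g)\|_{\mathcal W_i}\le2\varepsilon_i+2\rho_m+6\varepsilon_{i+1}\le3\varepsilon_i .$$

This is $(I_i)$. Thus, except with probability $\delta/4$, all the properties $(I_i)$ and all the conclusions of Lemma 9 hold. From now on, we work on this event and that of Step 1.

**Step 3: The true measures survive.** Let $\mu\in\mathcal M\cap\mathcal W_{i+1}$. Step 1 gives $\mu\in\mathcal W_i'$. If $i\ge1$, Lemma 6 gives $\mu(Tf-Tg-V_f+V_g)=0$ for each problem $(f,g)$. Therefore

$$|\mu(\hat h_{f,g}-V_f+V_g)|\le\varepsilon_i+2\zeta,$$

and so $\mu\in\mathcal W_i$. By induction, $\mathcal M\subset\mathcal W_0'$.

**Step 4: The selected function.** We have $\|\tilde Tf^\circ-f^\circ\|\le3\zeta$. Choose $g^\circ\in\mathcal G$ with $\|g^\circ-f^\circ\|\le\rho_1$ and $\|A_{g^\circ}-A_{f^\circ}\|\le\tau_0$.

On $\mathcal W_m$ we have $\mu(\tilde Tf-f)=\mu(b(f))-\mu(A_f)$. Hence $(I_1)$ gives

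$$\|\tilde Tg^\circ-g^\circ\|_{\mathcal W_0'}\le3\zeta+3\varepsilon_1+\tau_0 .$$

By the choice of $\hat g$ and the accuracy of level $0$, every $\mu\in\mathcal M$ satisfies

$$\mu(T\hat g-\hat g)\le\zeta+\|\tilde T\hat g-\hat g\|_{\mathcal W_0'}\le2\varepsilon_0+4\zeta+3\varepsilon_1+\tau_0\le3\varepsilon_0 .$$

Lemma 6 now gives $v_k^*-v_k^{\hat\pi}\le3\varepsilon_0\,\kappa(\mu_k^{\hat\pi})$.

**Step 5: Constants.** Unrolling the recursion,

$$\varepsilon_0=\sum_{i<m}(48J)^i(4\lambda_i+8J\tau_i)+2(48J)^m\rho_m .$$

Substitute the definition of $\lambda_i$ and use $\sum_{i\le l}(48J)^i\le2(48J)^l$. This gives $3\varepsilon_0\le c\,\mathcal E$ for an absolute constant $c$.

Under Assumption 1, occupancy measures have densities in $[0,C\bar H]$ and mass at most $\bar H$. Thus $\kappa(\mu_k^{\hat\pi})\le2\bar H\max\{1,\sqrt{CN/n}\}$. ∎

### C.2 Proof of Theorem 3

**Step 1: Entropies.** For $s>d/p$, the unit ball of $B^s_{p,q}([0,1]^d)$ has sup-norm entropy $O(\rho^{-d/s})$ (Edmunds and Triebel, 1996, Section 3.3). On controlled stages, $A_f(s,a)=\min_{a'}\{f(s,a)-f(s,a')\}$ is a 1-Lipschitz function of the contrasts. With $\beta=\min\{\beta_Q,1/2\}$, we therefore have, for $\rho,\tau\le Y$,

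$$D(\rho)\lesssim(Y/\rho)^{1/\beta},\qquad D_A(\tau)\lesssim(Y/\tau)^{1/\beta_A}.$$

**Step 2: Scales.** Fix $0<\vartheta\le\theta$ with $\vartheta<\beta_Q$. Then $\vartheta<\beta$ and $\vartheta/(2\beta_A)-1/2\le-\vartheta$. Choose $m\ge2$ with $\vartheta/m<(1-\vartheta/\beta)/2$, and define

$$E_1(z)=\frac zm-z+\frac z{2\beta}-\frac12,\qquad E_2(z)=-\frac zm+\frac z{2\beta_A}-\frac12 .$$

Both are strictly below $-\vartheta$ at $z=\vartheta$. By continuity, they remain so at some $z>\vartheta$, which we fix. Take $\delta=1/n$ and

$$\rho_i=YN^{-iz/m},\qquad\tau_0=YN^{-\vartheta},\qquad\tau_i=\rho_m\quad(i\ge1).$$

Below, $N$ grows as a positive power of $n$, so $J=O(\bar H\log n)$.

**Step 3: Size of $\mathcal E$.** These choices give

$$\rho_i\sqrt{D(\rho_{i+1})/N}\lesssim YN^{E_1(z)}\quad(i\ge0),\qquad\rho_i\sqrt{D_A(\tau_i)/N}\lesssim YN^{E_2(z)}\quad(i\ge1).$$

These terms are polynomially smaller than $N^{-\vartheta}$. So are $\rho_m$, the $\tau_i$ with $i\ge1$, and the terms containing $\log(8mK/\delta)$. They all remain negligible after multiplication by fixed powers of $J$. Hence, for large $n$,

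$$\mathcal E\lesssim Y\sqrt{JD_A(\tau_0)/N}+J\tau_0\lesssim JYN^{-\vartheta}.$$

**Step 4: Conclusion.** For (a), take $\vartheta=\theta$ and $N=n/C$ in Theorem 1.

For (b), take $N=n^{1/(1+\alpha\vartheta)}$ in Corollary 2. Then $N/n=N^{-\alpha\vartheta}$, so the gap is at most $N^{-\vartheta(1+\alpha)}$ up to constants and logarithms. Let $\vartheta\uparrow\theta$.

In both cases, the failure event adds at most $Y/n$ to the expectation. This is negligible because $\theta_\alpha<1$. ∎

### C.3 Proof of Theorem 4

Let the actions be $\pm1$, with $\pi^\circ$ and the sampled actions uniform. Let $\mathcal F_k$ consist of all $[0,2]$-valued functions satisfying Assumption 4 with a large constant $B$. Taking each $\phi_k$ to be a Borel isomorphism lets us prescribe any law for $s^+$.

Divide $[0,1/2]^d$ into $G$ equal cubes of side $h$. Cube $j$ has centre $z_j$ and upper corner $z_j'$. Let $\psi_j$ be a rescaled copy of a fixed smooth $[0,1]$-valued bump, supported inside cube $j$, with $\psi_j(z_j)=1$. Put $g_\omega=\sum_j\omega_j\psi_j$ for $\omega\in\{\pm1\}^G$.

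The $l$-th modulus of smoothness of $g_\omega$ at $t$ is $O(\min\{1,(t/h)^l\})$. Hence, for all fixed $s,p,q$,

$$\|G^{-s/d}g_\omega\|_{B^s_{p,q}}=O(1)\quad\text{uniformly in }G\text{ and }\omega.\tag{6}$$

The same argument applies to the signed bumps of Section B.1.

The map $\theta\mapsto\theta_\alpha$ is increasing, so it suffices to treat the two terms in the definition of $\theta$ separately.

**Part 1: The contrast term.** Let $k\in\mathcal U$ attain $\beta_A$. Put $\rho=G^{-\beta_A}/4$ and $p=\rho^\alpha$.

Let $\eta_k$ put mass $p/G$ on each $z_j$ and the rest on the origin. Every other $\eta_l$ is the point mass at the origin. On entering stage $l$, the state is drawn afresh from $\eta_l$, which is also the state marginal of $\nu_l$. Only stage $k$ pays a reward, which is Bernoulli with mean $1/2+a\rho g_\omega(s)$.

Coverage holds with $C=2$. On each stage, $Tf$ and $Q^*$ equal the mean reward plus a constant in $[0,1]$, so they lie in $\mathcal F$ by (6). On the support of the data, nonzero action gaps equal $2\rho$ and have mass at most $p$. Thus Assumption 3 holds.

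Flipping $\omega_j$ changes the law of the data by $O(np\rho^2/G)$ in Kullback–Leibler divergence. Choose $G\asymp n^{1/(1+(2+\alpha)\beta_A)}$ so that this is at most $1/2$. For uniform $\omega$, Pinsker's inequality shows that any learner's first action at $z_j$ is wrong with probability at least $1/4$. The expected gap is therefore at least

$$p\rho/2\asymp n^{-\beta_A(1+\alpha)/(1+(2+\alpha)\beta_A)}.$$

This is the required rate for $\theta=\beta_A/(2\beta_A+1)$.

**Part 2: The rough-stage term.**

*Priors.* Fix an integer $R\ge1$ and distinct $y_0,\dots,y_R\in[1/2,1]$. Lagrange extrapolation to zero gives numbers $\ell_0,\dots,\ell_R$ with

$$\sum_l\ell_ly_l^{\,e}=\mathbb 1\{e=0\}\qquad\text{for the integers }0\le e\le R .$$

Put $\iota=1/\sum_l|\ell_l|$. Under the prior $\mathsf P_\pm$, the pairs $(v_j,\omega_j)$ are independent, and equal $(y_l,\pm\operatorname{sign}\ell_l)$ with probability $\iota|\ell_l|$. The law of $v_j$ is the same under both priors, and

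$$\mathbb E_\pm\omega_j=\pm\iota,\qquad\mathbb E_\pm[\omega_jv_j^{\,e}]=0\quad(1\le e\le R).\tag{7}$$

Set $\rho=G^{-\beta_Q}/4$, $\ \Delta=2^{-K-1}\iota\rho$ and $p=\Delta^\alpha$.

*The MDP.* Let $k$ attain $\beta_Q$. Let $k_0$ be the last controlled stage strictly before $k$ in cyclic order, so that $k_0=k$ if $\mathcal U=\{k\}$. On each state space, fix a smooth $[0,1]$-valued function $\chi$ that vanishes on $[0,1/2]^d$ and equals $1$ at the corner $\mathbf 1$.

At stage $k_0$, action $+1$ sends a signal with probability $\chi(s)$, and action $-1$ sends none. At stages strictly between $k_0$ and $k$, either action sends a signal with probability $\chi(s)$. The next state is:

- a uniformly random centre $z_j$, if a signal is sent and the next stage is $k$;
- the corner $\mathbf 1$, if a signal is sent and the next stage is not $k$;
- the origin, in every other case.

Only stage $k$ pays a reward, namely the deterministic amount $1/2+\rho g_\omega(s)$. The distribution $\eta_{k_0}$ puts mass $p$ on $\mathbf 1$ and the rest on the origin. The other stages start at the origin.

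*The data.* Each stage samples $\mathbf 1$ with probability $p/4$. With a further probability $p/4$, stage $k$ picks a uniform cube $j$, and then samples $z_j$ with probability $v_j$ and $z_j'$ otherwise. All remaining mass is on the origin.

*The assumptions.* At any time, any policy occupies $\mathbf 1$ with probability at most $p$ and each $z_j$ with probability at most $p/G$, and is otherwise at the origin. So coverage holds with $C=16$.

The functions $Tf$ and $Q^*$ are $[0,2]$-valued. Each equals the reward plus a bounded linear combination of $1$ and $\chi$, and its contrasts are bounded multiples of $\chi$. By (6), these functions lie in $\mathcal F$.

On the support of the data, actions matter only at the state $\mathbf 1$ of stage $k_0$. The contrast there is $2^{-L}\rho\bar\omega$, where $\bar\omega=G^{-1}\sum_j\omega_j$ and $L\le K$ is the number of steps from $k_0$ to $k$.

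Under $\mathsf P_\pm$, we have $\pm\bar\omega\ge\iota/2$ with probability $1-o(1)$ as $G\to\infty$. On this event, action $\pm1$ is better by at least $\Delta$, and Assumption 3 holds because $p=\Delta^\alpha$.

*Indistinguishability.* Only the samples drawn from the cubes carry information about the prior. Condition on their cube labels, whose law does not depend on $(v,\omega)$. Different cubes are then independent.

Consider a cube with $e$ samples at $z_j$ and $e'$ samples at $z_j'$, where $e+e'\le R$. If $e=0$, the outcome has probability $\mathbb E(1-v_j)^{e'}$. If $e\ge1$, the reward reveals a sign $\varsigma$, and the ordered outcome has probability

$$\tfrac12\,\mathbb E_\pm\big[v_j^{\,e}(1-v_j)^{e'}(1+\varsigma\omega_j)\big].$$

By (7), neither expression depends on the prior. The total variation between the two laws of the data is thus at most the probability that some cube receives more than $R$ samples. This is at most

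$$G(np/G)^{R+1}\le G\big(nG^{-1-\alpha\beta_Q}\big)^{R+1}.$$

*Conclusion.* Fix $u>1/(1+\alpha\beta_Q)$, take $G\asymp n^u$, and choose $R$ so large that the last bound tends to zero. Average over the two priors. With probability at least $1/2-o(1)$, the instance satisfies the assumptions and the learner's first action at $\mathbf 1$ loses at least $\Delta$. For large $n$, the worst-case expected gap is therefore at least

$$p\Delta/3\asymp n^{-u\beta_Q(1+\alpha)}.$$

Letting $u\downarrow1/(1+\alpha\beta_Q)$ gives the required rate for $\theta=\beta_Q$. ∎
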